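# Moving Extremal Distributions and the Missing Factor in Worst-Case Large-Deviation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1960 Bahadur and Rao showed that Chernoff's bound for an i.i.d. sum is too large by a factor of order $\sqrt N$. Pandit and Meyn identified the worst-case Chernoff exponent $I(r)$ over a moment class. Their bound remains valid when the moment constraints hold conditionally on the past, and this paper finds the factor that it then misses. For every moment class and almost every threshold $r$, the largest possible exceedance probability is

$$N^{-\gamma(r)+o(1)}e^{-NI(r)},\qquad \gamma(r)=\frac12\,\min_{\pi^*}\frac{I''(r)}{I_{\pi^*}''(r)},$$

where $\pi^*$ ranges over the extremal distributions and $I_{\pi^*}$ is the rate-function of $\pi^*$. For analytic data the estimate holds up to constants at all but finitely many thresholds, and an aperiodicity condition gives an asymptotic equivalence.

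The classical value $\gamma=\frac12$ is obtained for Markov's canonical distributions, which do not depend on $r$. In general $\gamma$ is lowered by the motion of the atoms of $\pi^*$ as $r$ varies. Every value in $(0,\frac12)$ occurs for the lower tail of a sum of squares under a single mean constraint.

## 1 Introduction & Background

Let $f_1,\dots,f_n$ and $h$ be continuous real functions on a compact metric space $\mathsf X$, and consider the moment class of probability distributions

$$\mathbb P:=\{\pi:\langle\pi,f_i\rangle=c_i,\ i=1,\dots,n\}.$$

As in Pandit and Meyn [1], we assume throughout:

**(A1)** The vector $(c_1,\dots,c_n)$ is interior to the set of feasible moment vectors.

Write $M_\pi(\theta)=\log\langle\pi,e^{\theta h}\rangle$, and let $I_\pi$ be its convex dual. Their worst-case versions are

$$\overline M(\theta):=\max_{\pi\in\mathbb P}M_\pi(\theta),\qquad I(r):=\sup_{\theta\ge0}\{\theta r-\overline M(\theta)\}.\tag{1}$$

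Put $\bar r=\max_{\mathbb P}\langle\pi,h\rangle$ and $\bar h=\max h$, and assume that $J=(\bar r,\bar h)$ is non-empty. For $r\in J$ we have $I(r)=\min_{\mathbb P}I_\pi(r)$ by [1, Theorem 2.2]. The minimizers are the *extremal distributions*, and they form a set denoted $\mathcal E(r)$.

Call a process $(X_j)$ on $\mathsf X$ *admissible* if

$$\mathsf E[f_i(X_j)\mid X_1,\dots,X_{j-1}]=c_i\quad\text{for all } i,j.$$

With $S_N=N^{-1}\sum_{j\le N}h(X_j)$, define

$$P_N(r):=\sup\big\{\mathsf P\{S_N\ge r\}:(X_j)\text{ admissible}\big\}.$$

The conditional distributions of an admissible process lie in $\mathbb P$, so Chernoff's argument gives

$$P_N(r)\le e^{-NI(r)},\qquad r\in\mathbb R,\ N\ge1.\tag{2}$$

An i.i.d. sequence with extremal marginal attains this exponent. We ask by what factor (2) exceeds the truth, and whether that sequence is the worst case for the probability as well as for the exponent.

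### 1.1 Canonical distributions and the missing factor

The classical examples rest on the following result; see [3, Chapter III] and [1, Theorem 1.1].

**Theorem 1.1.** (Markov) *If $\mathsf X=[0,1]$, $f_i(x)=x^i$ and $h(x)=x$, then one distribution is the unique maximizer of $M_\pi(\theta)$ over $\mathbb P$ for every $\theta>0$.*

For $n=1,2$, the bound (2) is then the inequality of Hoeffding [4] or Bennett [5]. Talagrand [6] restored the Bahadur–Rao factor $N^{-1/2}$ [2] in Hoeffding's inequalities for independent variables; see also [7]. Bentkus [8] and Pinelis [9] showed that martingale dependence costs only a constant in these classes. For independent variables the factor is the same in every moment class, by a standard argument included in Section 2.3.

**Proposition 1.2.** (Independent Variables) *For $r\in J$, the supremum of $\mathsf P\{S_N\ge r\}$ over independent sequences with marginals in $\mathbb P$ is of exact order $N^{-1/2}e^{-NI(r)}$.*

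Outside Markov's setting the extremal distribution can change with the threshold. Figure 6 of [1] shows the resulting picture, in which $M_{\pi^*}$ is tangent to $\overline M$ at a single positive $\theta^*$. We show that, under dependence, the power of $N$ is half the ratio of the second derivatives of those two curves.

### 1.2 Main results

For $r\in J$ define

$$v(r):=\min_{\pi\in\mathcal E(r)}\frac1{I_\pi''(r)},\qquad\gamma(r):=\tfrac12\,v(r)I''(r),\tag{3}$$

the latter wherever $I''(r)$ exists. Lemma 2.1 shows that $I$ is $C^1$ on $J$, that $v$ is Borel, and that $0\le\gamma\le\frac12$.

Call $r$ *regular* if $I''(r)$ exists and $v$ is approximately continuous at $r$. Almost every $r\in J$ is regular, by Lebesgue's differentiation theorems.

**Theorem 1.3.** (Worst-Case Bahadur–Rao Exponent)

(i) *At every regular threshold,*
$$P_N(r)=N^{-\gamma(r)+o(1)}e^{-NI(r)}.$$

(ii) *If $I$ is affine near $r\in J$, then (2) is sharp up to a constant factor.*

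More can be said under the following assumption, which covers the example in Figure 6 of [1].

**(A2)** The set $\mathsf X\subset\mathbb R^d$ is compact and semialgebraic, and $f_1,\dots,f_n,h$ are real-analytic near $\mathsf X$.

Call $r\in J$ *smooth* if $I$ is $C^3$ and $v$ is $C^1$ near $r$.

**Theorem 1.4.** (Sharp Asymptotics) *Suppose that (A2) holds.*

(i) *All but finitely many $r\in J$ are smooth.*

(ii) *If $r$ is smooth, then $N^{\gamma(r)}e^{NI(r)}P_N(r)$ is bounded away from $0$ and $\infty$.*

(iii) *This sequence converges if, in addition, $\gamma(r)>0$ and one of the following holds:*

* *(a) The function $h$ is non-lattice under some finitely supported member of $\mathcal E(r)$.*
* *(b) For $a$ near $r$, the set $\mathcal E(a)$ contains a two-point distribution under which one value of $h$ is independent of $a$, and the other is $C^1$ in $a$ with non-zero derivative at $r$.*

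Dependence therefore multiplies the worst-case probability by a factor of order $N^{1/2-\gamma(r)}$. Section 2.2 expresses $\gamma$ through the velocities of the extremal atoms, and proves the following.

**Corollary 1.5.** (Every Exponent Occurs) *For each $\gamma\in(0,\frac12)$ there are $c,t\in(0,1)$ and $C,I_0>0$ such that*
$$\sup\mathsf P\Big\{\sum_{j\le N}X_j^2\le Nt\Big\}\sim CN^{-\gamma}e^{-NI_0},$$
*where the supremum is over $[0,1]$-valued processes with conditional mean $c$.*

It is known that an adaptive choice from a convex class leaves exponential rates unchanged; see [10] for hypothesis testing. The closest work on polynomial factors is that of Alexander [11], Gurel-Gurevich, Peres and Zeitouni [12], and Armstrong and Zeitouni [13]. They steer a mean-zero walk to a target by choosing its variance, and the anomalous exponent in [13] is defined through a nonlinear parabolic equation. The mechanism here is different: it operates even when the extremal distribution is unique, and it gives an explicit exponent.

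The proofs borrow three ideas. Re-solving a static problem after each observation is familiar in online resource allocation, where both logarithmic and bounded losses occur [14, 15, 16]. State-dependent twisting, with a telescoping likelihood ratio, is used in rare-event simulation [17, 18]. Comparison with a supersolution is used in [13].

Section 2 develops the geometry, the examples and the proofs. Section 3 lists some remaining questions.

## 2 Curvature & Feedback

Write $R=\max h-\min h$. By Carathéodory's theorem, the integrals of finitely many continuous functions under any distribution are reproduced by a finitely supported distribution.

By (A1), a sufficiently small mass at any point can be completed to a member of $\mathbb P$. We may therefore fix a finitely supported $\pi^+\in\mathbb P$ with $p_+:=\pi^+\{h=\bar h\}>0$.

### 2.1 Convex geometry of the worst-case rate-function

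Let $\mathbb P_\theta=\{\pi\in\mathbb P:M_\pi(\theta)=\overline M(\theta)\}$. This set is compact and convex, and $\pi\mapsto M_\pi'(\theta)$ is affine on it. Danskin's formula for the subdifferential of a maximum thus reads

$$\partial\overline M(\theta)=\{M_\pi'(\theta):\pi\in\mathbb P_\theta\}.\tag{4}$$

**Lemma 2.1.** *The function $I$ is $C^1$ on $J$. For $r\in J$ and $\theta^*=I'(r)$:*

(i) *We have $\theta^*>0$, and $\mathcal E(r)=\{\pi\in\mathbb P_{\theta^*}:M'_\pi(\theta^*)=r\}$.*

(ii) *Each $\pi\in\mathcal E(r)$ satisfies $1/I_\pi''(r)=M_\pi''(\theta^*)>0$. The minimum in (3) is attained by a finitely supported distribution, and $v$ is lower semicontinuous.*

(iii) *If $I''(r)$ exists, then $0\le\gamma(r)\le\frac12$. If $I''(r)>0$, then $\mathcal E(r)=\mathbb P_{\theta^*}$.*

*Proof.* We have $\overline M'(0+)=\bar r$ and $\overline M(\theta)\ge\theta\bar h+\log p_+$. Hence the supremum in (1) is attained at some $\theta>0$. By (4), some $\pi\in\mathbb P_\theta$ has $M_\pi'(\theta)=r$, and every such $\pi$ is extremal. Conversely, extremality forces equality throughout
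$$I(r)=\theta r-\overline M(\theta)\le\theta r-M_\pi(\theta)\le I_\pi(r),$$
which gives both conditions.

For extremal $\pi$ we have $M_\pi'(\theta)=r>M_\pi'(0)$, so $h$ is not constant under $\pi$. Thus $I_\pi$ is analytic near $r$, with $I_\pi'(r)=\theta$ and $I_\pi''(r)=1/M_\pi''(\theta)$. It touches the convex function $I$ from above at $r$. Consequently $I'(r)=\theta$, and $I''(r)\le I_\pi''(r)$ when the left side exists. A differentiable convex function is $C^1$.

By (i), the map $r\mapsto\mathcal E(r)$ has closed graph. Compactness and Carathéodory's theorem now give (ii).

Finally, let $\pi\in\mathbb P_{\theta^*}$ and $r'=M_\pi'(\theta^*)$. By (4), $I$ is affine between $r$ and $r'$. If $I''(r)>0$, this forces $r'=r$. $\square$

The *twisted distribution* of $\pi\in\mathcal E(a)$ is the probability distribution $\mu$ given by

$$\log\frac{d\mu}{d\pi}=I(a)+I'(a)(h-a).\tag{5}$$

Under $\mu$, the function $h$ has mean $a$ and variance $1/I_\pi''(a)$. For each $a\in J$, fix a finitely supported $\pi_a\in\mathcal E(a)$ attaining $v(a)$, and let $\mu_a$ be its twisted distribution.

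### 2.2 Motion of extremal distributions

Fix $r\in J$ and $\theta^*=I'(r)$. By linear programming duality [1, Theorem 2.11], there is $\lambda\in\mathbb R^{n+1}$ such that

$$g:=\lambda_0+\sum_i\lambda_if_i-e^{\theta^*h}\ge0,\qquad\lambda_0+\sum_i\lambda_ic_i=e^{\overline M(\theta^*)}.$$

A member of $\mathbb P$ belongs to $\mathbb P_{\theta^*}$ exactly when it is supported on the zeros of $g$.

**Theorem 2.2.** (Velocity Formula) *Let $\mathsf X$ be an interval, and let $f_i,h$ be $C^2$. Suppose that for $\theta$ near $\theta^*$ the set $\mathbb P_\theta$ consists of one distribution*
$$\pi^\theta=\sum_{j=1}^l w_j(\theta)\,\delta_{z_j(\theta)},$$
*where $w_j>0$ and $z_j$ are $C^1$, and each $z_j$ is either interior or a fixed end-point. Then*

$$\gamma(r)=\frac12\,\frac{v(r)}{v(r)+\mathcal K},\qquad\mathcal K=e^{-\overline M(\theta^*)}\sum_jw_j\,g''(z_j)\Big(\frac{dz_j}{d\theta}\Big)^2\bigg|_{\theta=\theta^*}.\tag{6}$$

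*If these hypotheses hold throughout an open interval of thresholds, with $g''>0$ at the interior atoms, then $\gamma\equiv\frac12$ on that interval if and only if a single distribution is extremal throughout it.*

*Proof.* Put $\overline m=e^{\overline M}$ and $m_\pi=e^{M_\pi}$. By (4), $\overline m'(\theta)=\langle\pi^\theta,he^{\theta h}\rangle$, so $\overline m$ is $C^2$ near $\theta^*$. The function $\overline m-m_{\pi^\theta}$ and its derivative vanish at $\theta$. Taylor's formula gives
$$\overline m(\theta^*)-m_{\pi^\theta}(\theta^*)=\tfrac12(\theta-\theta^*)^2\,\overline m(\theta^*)\big[\overline M''(\theta^*)-v(r)+o(1)\big].$$

The left side equals $\langle\pi^\theta,g\rangle$. At $\theta^*$, the function $g$ vanishes at every atom and $g'$ vanishes at the interior atoms. Therefore
$$\langle\pi^\theta,g\rangle=\tfrac12(\theta-\theta^*)^2\,\overline m(\theta^*)\,[\mathcal K+o(1)].$$
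Hence $1/I''(r)=\overline M''(\theta^*)=v(r)+\mathcal K$, which is (6).

Under the last hypothesis, $\gamma\equiv\frac12$ exactly when the support is constant. In that case each $\pi^\theta$ is supported on the zeros of $g$, so uniqueness gives $\pi^\theta=\pi^{\theta^*}$. $\square$

**Case I: Markov's classes.** In Theorem 1.1 the extremal distribution $\pi^*$ is unique, and $I=I_{\pi^*}$ on $J$. Every threshold is smooth and $\gamma\equiv\frac12$, in agreement with [8, 9].

**Case II: $\mathsf X$ finite.** Here $\mathbb P$ is a polytope, and $e^{\overline M}$ is a maximum of finitely many exponential sums. Distinct sums agree at only finitely many $\theta$. If $I'(r)$ is not such a point, then all members of $\mathcal E(r)$ have $M_\pi=\overline M$ nearby, so $\gamma(r)=\frac12$. The other thresholds form finitely many points and intervals on which $I'$ is constant.

Thus $\gamma\in\{0,\frac12\}$ outside a finite set. The intermediate exponents are lost when the state space is discretized.

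**Case III: a sum of squares.** Take $\mathsf X=[0,1]$, $n=1$, $f_1(x)=x$, $c_1=c$ and $h(x)=-x^2$. Then $J=(-c^2,0)$.

The function $e^{-\theta x^2}$ is concave up to $(2\theta)^{-1/2}$ and convex afterwards. For $\theta>\frac12$, there is a unique $s\in(0,(2\theta)^{-1/2})$ at which the tangent passes through $(1,e^{-\theta})$. It satisfies
$$1-2\theta s(1-s)=e^{-z},\qquad z:=\theta(1-s^2).$$
This tangent majorizes the function, with contact only at $s$ and $1$. The implicit function theorem shows that $s$ is analytic in $\theta$, with
$$\frac{ds}{d\theta}=-\frac{(1+s)D}{2\theta(1-2\theta s^2)}<0,\qquad D:=\frac{1-e^{-z}}z-e^{-z}\in(0,1).$$

If $\theta\le\frac12$ or $s\ge c$, then $\mathbb P_\theta=\{\delta_c\}$, which is extremal for no $r\in J$. Otherwise $\mathbb P_\theta$ consists of the distribution on $\{s,1\}$ with mean $c$. Its twisted distribution gives the point $1$ the mass
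$$q=\frac{(c-s)e^{-z}}{1-c+(c-s)e^{-z}},$$
and the corresponding threshold is $r=-q-(1-q)s^2$. We have
$$v=(1-s^2)^2q(1-q),\qquad\mathcal K=2\theta(1-2\theta s^2)(1-q)\Big(\frac{ds}{d\theta}\Big)^2,$$
so (6) becomes

$$\gamma=\frac12\,\frac q{q+b(\theta)},\qquad b(\theta)=\frac{D^2}{2\theta(1-2\theta s^2)(1-s)^2}.\tag{7}$$

For instance, $c=\frac12$ and $z=2$ give $r\approx-0.129$ and $\gamma\approx0.248$.

*Proof of Corollary 1.5.* Where $s<c$, the function $\overline M$ is analytic with $\overline M''>0$. Hence the corresponding thresholds lie in $J$ and are smooth, and condition (b) of Theorem 1.4 holds. For fixed $\theta$, the mass $q$ ranges over $(0,1)$ as $c$ ranges over $(s,1)$.

As $\theta\to\infty$ we have $s\to0$, and $2\theta s^2\to0$ because $2\theta s(1-s)<1$. Thus $b(\theta)\to0$, and (7) takes every value in $(0,\frac12)$. Now apply Theorem 1.4. $\square$

### 2.3 Proofs of the main results

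Fix $r\in J$ at which $\kappa:=I''(r)$ exists. Write $\theta^*=I'(r)$, $\gamma=\gamma(r)$ and $\eta=h-r$. Let
$$V_k(x):=P_k(r+x/k).$$
This is the largest probability that $k$ admissible increments $\eta$ sum to at least $x$.

Time is indexed by the number of steps that remain. Starting from $x_N$, put
$$\eta_k=\eta(X_{N-k+1}),\qquad x_{k-1}=x_k-\eta_k,\qquad y_k=x_k/k.$$
Thus $r+y_k$ is the average required of the last $k$ observations, and

$$y_{k-1}=y_k-\frac{\eta_k-y_k}{k-1}.\tag{8}$$

For differentiable $\varphi$, write $B_\varphi(t,y)=\varphi(t)-\varphi(y)-\varphi'(y)(t-y)$. Both bounds rest on the following consequence of (8):

$$k\varphi(y_k)-(k-1)\varphi(y_{k-1})=\varphi(y_k)+\varphi'(y_k)(\eta_k-y_k)-(k-1)B_\varphi(y_{k-1},y_k).\tag{9}$$

To treat the two theorems together, let $\omega(t)=\epsilon+C_0|t|$, where $0\le\epsilon\le1$ and $C_0\ge0$. Let $\delta>0$ satisfy $[r-2\delta,r+2\delta]\subset J$. For $\pi\in\mathbb P$ put $\nu_\pi=e^{\theta^*h-\overline M(\theta^*)}\pi$, a measure of mass at most one. We use three hypotheses.

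**(H1)** $|I'(r+t)-\theta^*-\kappa t|\le\omega(t)|t|$ for $|t|\le2\delta$.

**(H2)** For each $|y|\le\delta$ there is $u(y)$ between $y$ and $(1+\epsilon)y$ such that $v(r+u(y))\le v(r)+\omega(y)$.

**(H3)** For some $C_1<\infty$ and $\beta\in(0,1]$,
$$\langle\nu_\pi,\eta^2\rangle\ge v(r)-\epsilon-C_1(1-\nu_\pi(\mathsf X))^\beta,\qquad\pi\in\mathbb P.$$

Finally, put $\varphi_0(y)=I(r)+\theta^*y+\frac12\kappa y^2$.

**Proposition 2.3.** (Lower Bound) *Assume (H1) and, if $\kappa>0$, (H2). Then*
$$\log V_N(0)\ge-NI(r)-(\gamma+C\epsilon)\log N-C',$$
*where $C$ does not depend on $\epsilon,\delta,N$, and $C'$ does not depend on $N$. If $\epsilon=0$, then for some $c'>0$ and all large $N$,*
$$V_N(x)\ge c'N^{-\gamma}e^{-N\varphi_0(x/N)},\qquad|x|\le2N^{3/5}.\tag{10}$$

*Proof.* If $\kappa=0$, take $u(y)=y$. Start from $x_N=0$, fix $K\ge2$, and let
$$G_k=\{|y_i|\le\delta\text{ for all }k\le i\le N\}.$$

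Define an admissible law $\mathsf P$ as follows. At a step $k>K$, on $G_k$, draw from $\pi_a$ with $a=r+u(y_k)$. At all other steps draw from $\pi^+$. Define $\mathsf Q$ in the same way, with $\mu_a$ in place of $\pi_a$. Both laws are carried by the same finite set of paths, so no question of measurability arises. Expectations below are under $\mathsf Q$.

*Confinement.* On $G_k$, the variable $\xi_k=\eta_k-u(y_k)$ has conditional mean zero. By (8), $y_{k-1}+\xi_k/(k-1)$ is determined by the past and has modulus at most $|y_k|$. Let $\hat y$ be $y$ frozen at its first exit from $[-\delta,\delta]$. Hoeffding's lemma and $\sum_{i\ge k}i^{-2}\le2/k$ give

$$\mathsf E\cosh(t\hat y_k)\le\cosh(ty_N)\,e^{t^2R^2/(4k)},\qquad k\ge K.\tag{11}$$

Taking $t=\sqrt k$ yields $\mathsf E|\hat y_k|^l\le Ck^{-l/2}$ for $l=1,2,3$. In particular we may fix $K$, independently of $N$, so that $\mathsf Q(G_K)\ge\frac12$.

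*The likelihood ratio.* By (5), step $k$ contributes $I(a)+I'(a)\xi_k$ to $\log(d\mathsf Q/d\mathsf P)$ on $G_k$. Subtract (9) with $\varphi=\varphi_0$, and sum over $k$. On $G_K$ this gives

$$\log\frac{d\mathsf Q}{d\mathsf P}=N\varphi_0(y_N)-K\varphi_0(y_K)+\sum_{k=K+1}^NZ_k,\tag{12}$$

where, with $y=y_k$ and $u=u(y)$,

$$Z_k=\Big[I(r+u)-\varphi_0(u)+\tfrac\kappa2(u-y)^2\Big]+\big[I'(r+u)-\varphi_0'(y)\big]\xi_k+\frac{\kappa(\xi_k+u-y)^2}{2(k-1)}.\tag{13}$$

By (H1), the first bracket is $O(\omega(y)y^2)$ and the second is $O(\omega(y)|y|)$. The conditional variance of $\xi_k$ is $v(r+u)$. Using (H2) when $\kappa>0$, we obtain on $G_k$

$$\begin{aligned}\mathsf E[Z_k\mid\text{past}]&\le\frac\gamma{k-1}+C\omega(y_k)\big(y_k^2+k^{-1}\big),\\ \operatorname{Var}(Z_k\mid\text{past})&\le C\big(\omega(y_k)y_k^2+k^{-2}\big).\end{aligned}\tag{14}$$

By the moment bounds, the error terms in the first line, restricted to $G_k$, have expected sum at most $C(1+\epsilon\log N)$. So do the variances. Splitting $\sum Z_k1_{G_k}$ into its predictable and martingale parts, and applying Cauchy–Schwarz to the latter, gives
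$$\mathsf E\Big[1_{G_K}\Big(\sum_{k>K}Z_k-\gamma\log N\Big)_+\Big]\le C(1+\epsilon\log N).$$

Jensen's inequality under $\mathsf Q(\cdot\mid G_K)$, applied to (12), now yields
$$\log\mathsf P(G_K)\ge-N\varphi_0(y_N)-\gamma\log N-C(K+\epsilon\log N).$$
On $G_K$ we have $r+y_K<\bar h$, so the last $K$ steps reach the threshold with probability at least $p_+^K$. This proves the first assertion for $N>K$. For $N\le K$ use $V_N(0)\ge p_+^N$.

For (10), start from $x_N=x$ and take $t=k^{2/5}$ in (11). Then $\mathsf E|\hat y_k|^l\le Ck^{-2l/5}$. When $\epsilon=0$ the errors in (14) are still summable, and the rest of the proof is unchanged. $\square$

For the upper bound we replace $\varphi_0$ by a minorant of $I(r+\cdot)$. Suppose that $\kappa>0$ and $\epsilon<\min(\kappa,v(r))$. Put $\kappa'=\kappa-\epsilon$ and $\gamma'=\frac12\kappa'(v(r)-\epsilon)$. For a large constant $A$, define
$$\varphi(y)=I(r)+\theta^*y+\psi(y),\qquad\psi''(y)=(\kappa'-A|y|)_+,\quad\psi(0)=\psi'(0)=0,$$
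and set $\Phi_k(x)=k^{-\gamma'}e^{-k\varphi(x/k)}$.

**Proposition 2.4.** (Upper Bound) *Assume (H1) and (H3), and let $A$ be large enough. There are $C,K_0$ such that*
$$\langle\pi,\Phi_{k-1}(x-\eta)\rangle\le(1+Ck^{-1-\beta/4})\,\Phi_k(x),\qquad\pi\in\mathbb P,\ x\in\mathbb R,\ k>K_0.\tag{15}$$
*Moreover, $V_k\le C\Phi_k$ on $\mathbb R$ for every $k\ge1$.*

*Proof.* Choose $A\ge2C_0+6$ so large that $t_0:=\kappa'/A\le\delta$ and $|\psi'|\le\theta^*$. Then $0\le\varphi'\le2\theta^*$.

By (H1), $\operatorname{sgn}(t)[I'(r+t)-\varphi'(t)]\ge3t^2$ for $|t|\le t_0$. Beyond $\pm t_0$ the function $\varphi$ is affine, while $I$ is convex. Therefore

$$I(r+t)-\varphi(t)\ge\min(|t|,t_0)^3,\qquad t\in\mathbb R.\tag{16}$$

Let $\theta=\varphi'(y)$. By convex duality, the gap between $I(r+\cdot)$ and the tangent to $\varphi$ at $y$ is
$$\Delta(y):=\inf_t\{I(r+t)-\varphi(t)+B_\varphi(t,y)\}=\theta(r+y)-\varphi(y)-\overline M(\theta).$$

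Suppose that $|y|\le t_0$. For $|t|\ge|y|/2$, the expression in braces is at least $|y|^3/8$ by (16). For $|t|\le|y|/2$ it is at least $\kappa'y^2/128$, because $\psi''\ge\kappa'/4$ between $y/2$ and $3y/4$. The tangent does not change beyond $\pm t_0$. Thus, for some $c'>0$,

$$\Delta(y)\ge c'\min(|y|,t_0)^3,\qquad y\in\mathbb R.\tag{17}$$

Now put $y=x/k$, $y^-=(x-\eta)/(k-1)$ and $\tilde\nu=e^{\theta h-\overline M(\theta)}\pi$. The mass of $\tilde\nu$ is at most one. By (9),
$$\rho:=\big\langle\pi,e^{k\varphi(y)-(k-1)\varphi(y^-)}\big\rangle=e^{-\Delta(y)}\big\langle\tilde\nu,e^{-(k-1)B_\varphi(y^-,y)}\big\rangle.$$
To prove (15), it suffices to show for large $k$ that

$$\rho\le1-\gamma'/k+Ck^{-1-\beta/4}.\tag{18}$$

If $|y|\ge k^{-1/4}$, then (17) gives $\rho\le1-1/k$. The same bound holds if $\tilde\nu(\mathsf X)\le1-1/k$. In both cases (18) follows, since $\gamma'\le\frac12$.

In the remaining case $|y|$ and $|y^-|$ are at most $2k^{-1/4}$, so
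$$(k-1)B_\varphi(y^-,y)\ge(\kappa'-2Ak^{-1/4})\frac{(\eta-y)^2}{2(k-1)}\ge\frac{\kappa'\eta^2}{2k}-Ck^{-5/4}.$$
It follows that
$$\rho\le1-\frac{\kappa'}{2k}\langle\tilde\nu,\eta^2\rangle+Ck^{-5/4}.$$

Also $|\theta-\theta^*|\le\kappa k^{-1/4}$, so $d\tilde\nu/d\nu_\pi=1+O(k^{-1/4})$. Since $\tilde\nu(\mathsf X)>1-1/k$, this gives $1-\nu_\pi(\mathsf X)\le Ck^{-1/4}$. By (H3), $\langle\tilde\nu,\eta^2\rangle\ge v(r)-\epsilon-Ck^{-\beta/4}$, which proves (18).

For $k\le K_0$, the bound $V_k\le C\Phi_k$ follows from (2) and (16). For larger $k$, apply it conditionally when $K_0$ steps remain, and iterate (15). The product of the factors in (15) is finite. $\square$

**Proof of Theorem 1.3.** Let $r$ be regular, and take $C_0=0$ with $\epsilon>0$ small. Differentiability of $I'$ at $r$ gives (H1) for small $\delta$. The set $\{v\le v(r)+\epsilon\}$ has density one at $r$, so it meets the interval between $r+y$ and $r+(1+\epsilon)y$ for all small $y$. This is (H2). Proposition 2.3 gives the lower bound in (i) on letting $\epsilon\downarrow0$.

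If $\kappa=0$, the upper bound is (2). If $\kappa>0$, Lemma 2.1(iii) shows that

$$\nu_\pi(\mathsf X)=1\quad\Longrightarrow\quad\langle\nu_\pi,\eta^2\rangle\ge v(r).\tag{19}$$

Hence $1-\nu_\pi(\mathsf X)$ is bounded away from zero on the compact set where $\langle\nu_\pi,\eta^2\rangle\le v(r)-\epsilon$. This gives (H3) with $\beta=1$. Apply Proposition 2.4 and let $\epsilon\downarrow0$.

For (ii), apply Proposition 2.3 with $\kappa=\epsilon=C_0=0$. $\square$

**Proof of Theorem 1.4(i) and (ii).** We use two published facts.

* The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal, and a function of one variable definable in it is $C^3$ outside a finite set [19].
* If $F,G$ are continuous subanalytic functions on a compact subanalytic set, and $G$ vanishes wherever $F$ does, then $|G|\le C|F|^\beta$ for some $C,\beta>0$. This is Łojasiewicz's inequality [20, Theorem 6.4].

Consider the compact sets
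$$\Gamma_\theta=\big\{\big(\langle\pi,h^le^{\theta h}\rangle\big)_{l=0,1,2}:\pi\in\mathbb P\big\}\subset\mathbb R^3.$$
Distributions with at most $n+4$ atoms suffice to generate them. Under (A2), the family $(\Gamma_\theta)$ is therefore definable in $\mathbb R_{\mathrm{an,exp}}$, and each $\Gamma_\theta$ is subanalytic. By (1) and Lemma 2.1, the functions $\overline M$, $I$ and $v$ are definable. This proves (i).

At a smooth threshold, (H1) and (H2) hold with $\epsilon=0$ and $u(y)=y$. If $\kappa>0$, regard $F=1-\nu_\pi(\mathsf X)$ and $G=(v(r)-\langle\nu_\pi,\eta^2\rangle)_+$ as functions on $\Gamma_{\theta^*}$. By (19), Łojasiewicz's inequality gives (H3) with $\epsilon=0$. Part (ii) follows from the two propositions, with (2) in place of Proposition 2.4 when $\kappa=0$. $\square$

For part (iii) we need to hit a prescribed short interval at negligible cost.

**Lemma 2.5.** *Assume (a) or (b) of Theorem 1.4, and let $0<\zeta<R$. There are an integer $m\ge1$ and $p>0$ with the following property. For every $|t|\le3R$ there are $a\in J$ and a finitely supported $\pi\in\mathcal E(a)$, with twisted distribution $\mu$, such that*
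$$m(a-r)^2\le\zeta p,\qquad\mu^{\otimes m}\Big\{t<\sum_{j\le m}\eta(X_j)<t+\zeta\Big\}\ge p.$$

*Proof.* Under (a), take $a=r$. By Stone's local limit theorem [21], the probability is asymptotic to a positive multiple of $\zeta m^{-1/2}$, uniformly for bounded $t$.

Under (b), let $e_1(a)$ be the moving value of $\eta$, let $q(a)$ be its twisted probability, and let $e_2$ be the fixed value. The function $q$ is $C^1$, because the twisted mean of $\eta$ is $a-r$. Put $j=\lfloor mq(r)\rfloor$. The sum $je_1(a)+(m-j)e_2$ has modulus at most $R$ at $a=r$, and its derivative nearby has exact order $m$. It therefore equals $t+\zeta/2$ for some $a=r+O(1/m)$.

Since $j-mq(a)=O(1)$, the corresponding binomial probability is at least $p:=c'm^{-1/2}$ for a constant $c'>0$. For large $m$ we have $m(a-r)^2=O(1/m)\le\zeta p$. $\square$

**Proof of Theorem 1.4(iii).** Take $\epsilon=0$ above, and put $W_k=\log(\Phi_k/V_k)$. We must show that $W_N(0)$ converges.

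Proposition 2.4 gives $W_k\ge-C$ everywhere. For $|x|\le2k^{3/5}$ and large $k$,

$$k|\varphi(x/k)-\varphi_0(x/k)|=O(k^{-1/5}),\qquad W_k(x)\le C,\tag{20}$$

the second bound following from the first and (10). It suffices to prove that, for each small $\zeta>0$,

$$W_{N'}(0)\le W_N(0)+C\zeta\quad\text{for all large }N,N',\tag{21}$$

with $C$ independent of $\zeta$. We do so by letting a process with horizon $N'$ pursue a nearly optimal process with horizon $N$.

Take $m,p$ from Lemma 2.5, and choose $n_0$ with $(1-p)^{n_0}\le\zeta$. Constants $B$ and then $T$ are chosen below. With these fixed, $o(1)$ refers to $K\to\infty$ and $\min(N,N')/K\to\infty$.

*Step 1: the target.* Choose an admissible law $\mathsf P$ under which $E=\{S_N\ge r\}$ has probability at least $e^{-\zeta}V_N(0)$. Let $(x_k)$ have the law $\mathsf Q=\mathsf P(\cdot\mid E)$.

Let $\tau\ge K$ be a stopping time for the decreasing index, possibly using independent randomization. Since $\mathsf P(E\mid\text{past at }k)\le V_k(x_k)$, optional stopping in (15) gives
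$$\mathsf E_{\mathsf Q}\,e^{W_\tau(x_\tau)}\le\frac{\mathsf E_{\mathsf P}\Phi_\tau(x_\tau)}{\mathsf P(E)}\le e^{W_N(0)+\zeta+o(1)}.$$
By Jensen's inequality,

$$\mathsf E_{\mathsf Q}W_\tau(x_\tau)\le W_N(0)+\zeta+o(1).\tag{22}$$

For fixed $k$, the functions $\tilde\Phi_j(x)=e^{-\theta^*\sqrt k}\,\Phi_j(x-\sqrt k)$ also satisfy (15), and $\tilde\Phi_N(0)\le\Phi_N(0)$. For $B>1$, large $k$ and $x>B\sqrt k$, convexity of $\psi$ gives $\tilde\Phi_k(x)\ge e^{\kappa(B-1)/2}\Phi_k(x)$. The opposite shift treats $x<-B\sqrt k$. Using $V_k\le C\Phi_k$ and $\mathsf P(E)\ge\Phi_N(0)/C$, we obtain
$$\mathsf Q\{|x_k|>B\sqrt k\}\le Ce^{-\kappa(B-1)/2}.$$

Choose $B$ to make this at most $\zeta$. Put $k_i=4^iK$ for $1\le i\le T$, and call $i$ *good* if $|x_{k_i}|\le B\sqrt{k_i}$. With probability at least $1-2\zeta$, at least half of the indices are good.

*Step 2: the pursuer.* Given the path $(x_k)$, use independent randomness to construct $(x'_k)$ from $x'_{N'}=0$, with $y'_k=x'_k/k$. An ordinary step is drawn from $\mu_{r+y'_k}$. After the first exit from the region $|x'_k|\le k^{3/5}$, ordinary steps use $\mu_r$ instead.

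Put $d_k=x'_k-x_{k-m}$. An *attempt* begins at $k\in[K+m,k_T]$ if $|d_k|\le2R$, no attempt is in progress, and fewer than $n_0$ have been made. Round $d_k$ up to a multiple $t$ of $\zeta$, and draw the next $m$ steps from the distribution that Lemma 2.5 assigns to $t$. With conditional probability at least $p$ the attempt *succeeds*, meaning that

$$x_{k-m}-2\zeta<x'_{k-m}<x_{k-m}.\tag{23}$$

Ordinary steps before exit leave $y'$ a martingale. There are at most $n_0m$ other steps, each moving $y'$ by $O(1/k)$. So (11) holds with $t=\sqrt k$, up to a factor $1+o(1)$, for $y'$ frozen at exit. The probability of exit by time $K$ is thus at most $C\sum_{k\ge K}e^{-k^{1/10}}=o(1)$.

By (8) and the martingale central limit theorem, $(x'_{k_i}/\sqrt{k_i})_{i\le T}$ converges in law to a centered Gaussian vector with covariance $v(r)2^{-|i-j|}$. This holds along any sequence of target paths, and hence uniformly in them.

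Take any set of at least $T/2$ indices, and split it into $n_0+1$ consecutive groups of nearly equal size. Covariances between indicators of the Gaussian coordinates decay geometrically. By Chebyshev's inequality, for large $T$ every group contains a coordinate above $B+1$ and one below $-B-1$, with probability at least $1-\zeta$. Fix such a $T$, and apply this to the good indices.

On the resulting event, $d_k$ passes at least $n_0$ times between values of opposite sign and modulus at least $\sqrt K-mR$. Its steps are at most $2R$, and $|d_k|\le2R(m+1)$ during an attempt. Each passage therefore starts a new attempt, until $n_0$ have been made.

Let $\sigma$ be the time at which the first successful attempt ends. Let $\mathcal S$ be the event that this time exists and that the pursuer has not exited by then. We have shown that $\Pr(\mathcal S^c)\le4\zeta+o(1)$.

*Step 3: comparison.* Put $\tau=\sigma$ on $\mathcal S$, and $\tau=K$ otherwise. An attempt ending at $k$, together with all earlier decisions, uses only $x_N,\dots,x_k$ and the independent randomness. Thus $\tau$ is a stopping time of the kind allowed in (22), and

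$$\mathsf E[W_\sigma(x_\sigma);\mathcal S]\le W_N(0)+C\zeta+o(1).\tag{24}$$

Next condition on the target path. For finitely supported $\pi\in\mathbb P$, concatenation of admissible laws gives $V_k(x)\ge\langle\pi,V_{k-1}(x-\eta)\rangle$. Let $W^0_k$ be defined like $W_k$, with $\varphi_0$ in place of $\varphi$. Jensen's inequality under the twisted distribution gives, at each step of the pursuer,
$$W^0_k(x'_k)\le\mathsf E\big[W^0_{k-1}(x'_{k-1})+Z_k\mid\text{past}\big]-\gamma\log\frac k{k-1},$$
where $Z_k$ is given by (13) with $y=y'_k$ and $u=a-r$.

Before exit, the excess $\mathsf E[Z_k\mid\text{past}]-\gamma\log\frac k{k-1}$ is at most $Ck^{-6/5}$ at an ordinary step, by (14). During an attempt it is at most $C(a-r)^2+o(1)$. The expected number of attempts up to the first success is at most $1/p$. By Lemma 2.5, the total expected excess is therefore at most $C\zeta+o(1)$.

Stop at success, exit or time $K$, whichever comes first. Using (20) and averaging over target paths, we obtain

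$$W_{N'}(0)\le\mathsf E[W_\sigma(x'_\sigma);\mathcal S]+C\zeta+o(1).\tag{25}$$

Finally, $V_k$ is non-increasing and $0\le\varphi'\le2\theta^*$. Hence (23) gives $W_\sigma(x'_\sigma)\le W_\sigma(x_\sigma)+4\theta^*\zeta$ on $\mathcal S$. Together with (24) and (25), this proves (21). $\square$

**Proof of Proposition 1.2.** The Bahadur–Rao theorem [2], applied to an extremal distribution, gives the lower bound.

For the upper bound, let $X_j$ be independent with marginals $\pi_j\in\mathbb P$. Put
$$\Sigma=\sum_j\operatorname{Var}_{\pi_j}(h),\qquad t=\frac{I(r)+2}{r-\bar r},\qquad\alpha=t^{-2}e^{-tR}.$$
We have $M_{\pi_j}(t)\le t\bar r+t^2e^{tR}\operatorname{Var}_{\pi_j}(h)$. If $\Sigma\le\alpha N$, Chernoff's bound therefore gives $\mathsf P\{S_N\ge r\}\le e^{-N(I(r)+1)}$.

Otherwise, twist each marginal by $e^{\theta^*h}$, with $\theta^*=I'(r)$, to obtain a product law $\mathsf Q$. With $Y=N(S_N-r)$,
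$$\mathsf P\{S_N\ge r\}\le e^{-NI(r)}\,\mathsf E_{\mathsf Q}[e^{-\theta^*Y};\,Y\ge0].$$
The variance of $Y$ under $\mathsf Q$ is at least $e^{-\theta^*R}\alpha N$. By the Berry–Esseen theorem, $Y$ lies in any unit interval with probability at most $CN^{-1/2}$. Summing over unit intervals completes the proof. $\square$

## 3 Conclusions & Future Directions

An extremal distribution determines the worst-case exponential rate, and the way it changes with the threshold determines the polynomial factor. Markov's canonical distributions do not change at all, which accounts for the factor $N^{-1/2}$ in the martingale forms of the classical inequalities.

Three questions are left open.

(a) The limit in Theorem 1.4(iii) is shown to exist, but is not computed.

(b) At exceptional thresholds we have only the general bounds $c'N^{-1/2}\le e^{NI(r)}P_N(r)\le1$. Where $I''$ jumps, an eigenvalue problem like that of [13] may determine the exponent.

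(c) For vector-valued $h$ and a bounded target for the centered sum, identity (9) suggests the exponent $\frac12\operatorname{tr}(\Sigma^*\nabla^2I)$, where $\Sigma^*$ is the covariance of a suitable twisted extremal distribution.
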